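\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sy}{\mathsf y}
\newcommand{\sa}{\mathsf a}
\newcommand{\sK}{\mathsf K}
\newcommand{\fs}{\mathfrak s}
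\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Ballistic limits for MUON beyond averaging]{High-dimensional limit theorems for MUON:\\ The threshold for averaging and the limits beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jagannath and Sarangian obtained ballistic limits for MUON by averaging the momentum with the parameters held fixed. Their theorem needs a regularizer $\epsilon>0$ that does not depend on the dimension. We determine how far this requirement can be relaxed in Gaussian projective models. At step size $\delta$, their effective drift remains correct near generic states whenever $\epsilon\gg\delta^2$. It is wrong in general when $\epsilon=O(\delta^2)$, and in particular for unregularized MUON. We also find the correct drift at and below this threshold. It depends on the motion of the next layer within the memory of the momentum, and it can change again at each of the scales $\delta^4,\delta^6,\dots$. When the next layer is linear and trained by SGD, the new term has a definite sign. We show that unregularized MUON then erases features that the loss does not use, at a rate that is the same for every nonzero learning rate of the next layer, however small.
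\end{abstract}
\maketitle

\section{Introduction}

MUON \cite{Jordan} updates a weight matrix along the polar factor of an exponential moving average of its gradients. The polar factor is discontinuous at matrices of deficient rank, so it is often replaced by $N(N^\top N+\epsilon I)^{-1/2}$ or by finitely many Newton--Schulz steps. It is natural to regard $\epsilon$ as a technical device to be removed at the end of the analysis. We determine when it can be removed, and what happens when it cannot.

High-dimensional ODE limits for online SGD go back to Saad--Solla \cite{SS}. A general theory of such \emph{ballistic limits} was given in \cite{BGJ} and extended to Polyak momentum in \cite{JJS}. For MUON, risk dynamics on matrix least squares are derived in \cite{Paq}, while \cite{BAP,Xie} study its spectral dynamics and its response to gradient noise. The closest work to ours is that of Jagannath--Sarangian \cite{JS}, who prove ballistic limits for a large class of adaptive algorithms. This class includes networks whose first layer is trained by MUON and whose remaining parameters, which we call the \emph{head}, are trained by SGD or ADAM. Their method is averaging: the momentum relaxes in $O(1)$ steps and the summary statistics move in $O(1/\delta)$ steps, so the drift can be computed with the parameters frozen. Their result for MUON \cite[Proposition 9.3]{JS} needs a fixed $\epsilon>0$ or a fixed number of Newton--Schulz steps. Their formulas at $\epsilon=0$ are obtained by letting $\epsilon\downarrow0$ after the dimension has gone to infinity.

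In this paper we show that the threshold for this averaging principle is $\epsilon\asymp\delta^2$. For $\epsilon\gg\delta^2$ the frozen drift is correct (Corollary~\ref{cor:frozen}). For $\epsilon=O(\delta^2)$ it can give wrong values for both the parameter norm and the population risk (Theorem~\ref{thm:stairs}). For the cubic Newton--Schulz iteration, the threshold is $\log_{3/2}(1/\delta)+O(1)$ steps. Both directions follow from one limit theorem, which identifies the drift at every polynomial scale of $\epsilon$ and at $\epsilon=0$ (Theorem~\ref{thm:main}).

To see the mechanism, consider the network $X\mapsto w^\top\theta^\top X$. Each gradient in $\theta$ is a multiple of $Xw^\top$, so the momentum has rank one if $w$ is frozen. In the actual algorithm $w$ moves by order $\delta$ per step, and this creates further singular values of order $\delta$. When $\epsilon\ll\delta^2$, orthogonalization raises them to one. The resulting update is not centred noise, because each sample is correlated with the displacement of $w$ that it caused. We prove that this correlation shrinks the features that the head does not read (Proposition~\ref{prop:sign} and Theorem~\ref{thm:erase}). Gradient noise is known to simplify networks trained by SGD \cite{BGVV,CKYG}, but on the time scale of gradient flow that effect vanishes with the learning rate. The effect found here does not.

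The Poisson equation estimates of \cite{JS} use three derivatives of the search direction, and these are unbounded as $\epsilon\downarrow0$. We instead expand the update in the past samples and bound the coefficients by leverage scores, uniformly in $\epsilon$. We then use two ideas from numerical linear algebra: the polar factor is stable under multiplicative perturbations \cite{Li}, and the singular vectors of a graded matrix are asymptotically given by Gram--Schmidt \cite{Stewart} (see also \cite{BU}). The last step is direct averaging in the style of \cite{KY}.

Section~\ref{sec:setup} states the limit theorem and Section~\ref{sec:app} gives the two applications. The limit theorem is proved in Sections~\ref{sec:proof}--\ref{sec:coef}, and the applications in Sections~\ref{sec:stairs} and~\ref{sec:linear}. Section~\ref{sec:verify} verifies the assumptions under simple conditions.

\section{Setup and Main Results}\label{sec:setup}

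We use the Gaussian projective models of \cite[Section 9]{JS}, with the noise level absorbed into the loss. A sample is a pair $(J,X)$, where $J$ has a fixed law of full support on a finite set, $X=\mu^J+Z$, and $Z\sim\mathcal N(0,I_d)$ is independent of $J$. The parameters are the first layer $\theta\in\RR^{d\times q}$ and the head $w\in\RR^{q'}$. The loss is $\Upsilon(z,z_*,w;J)$, where $z=\theta^\top X$ and $z_*=\theta_*^\top X$ for a matrix $\theta_*$ of teacher directions. We assume that $\Upsilon$ is $C^1$ and that its gradient grows polynomially in $(z,z_*)$, locally uniformly in $w$. All dimensions other than $d$ are fixed.

Let $v\in\RR^{d\times p}$ have as columns those of $\theta$, those of $\theta_*$, and the means (omitted for centred data). Put
\[
G=v^\top v,\qquad u=(G,w),\qquad P=v^\top X,\qquad \alpha=\nabla_z\Upsilon,\qquad g=\nabla_w\Upsilon .
\]
The summary statistic is $u$, and the gradient in $\theta$ is $X\alpha^\top$. We write $G^J=v^\top\mu^J$, which is a column of $G$ or zero. Vectors in $\RR^q$ are padded with zeros when regarded as vectors in $\RR^p$. The notation $a\ll b$ means $a/b\to0$ as $d\to\infty$.

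\subsection{MUON with a vanishing regularizer}

\begin{definition}
For $\epsilon\ge0$, an \emph{$\epsilon$-filter} is a nondecreasing function $h$ on $[0,\infty)$ such that $h(0)=0$, $h(x)/x$ is nonincreasing, and
\begin{equation}\label{eq:filter}
x/\sqrt{x^2+\epsilon}\le h(x)\le\min\{1,x/\sqrt\epsilon\},\qquad x>0 .
\end{equation}
It acts on a matrix by acting on the singular values.
\end{definition}

Fix $\beta\in(0,1)$ and put $\omega_j=(1-\beta)\beta^j$. Let $h_d$ be an $\epsilon_d$-filter. Let either $\nu\equiv1$ or $\nu(N)=(\|N\|_F^2+\epsilon_F)^{1/2}$ with $\epsilon_F>0$ fixed. Given i.i.d.\ samples, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
N_n&=\beta N_{n-1}+(1-\beta)d^{-1/2}X_n\alpha_n^\top, & U_n&=h_d\bigl(N_n/\nu(N_n)\bigr),\\
\theta_n&=\theta_{n-1}-\delta\sqrt d\,U_n, & w_n&=w_{n-1}-\kappa D_n .
\end{aligned}
\end{equation}
Here $P_n,\alpha_n,g_n$ are evaluated at $(\theta_{n-1},w_{n-1})$ on the $n$th sample. The head uses SGD, $D_n=g_n$, or ADAM, $D_n=\mathsf m_n/\sqrt{\mathsf v_n+\epsilon_w}$. In the latter, $\mathsf m_n$ and $\mathsf v_n$ are exponential moving averages of $g_n$ and $g_n^{\odot2}$ with fixed parameters in $[0,1)$, and $\epsilon_w>0$ is fixed. All moving averages start at zero. The step sizes are positive and satisfy
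\[
\delta d\to c_\delta\in[0,\infty),\qquad \kappa/\delta\to\gamma\in[0,\infty).
\]
The setting of \cite[Proposition 9.3]{JS} is $\kappa=\delta=c_\delta/d$.

\begin{example}[MUON]\label{ex:muon}
Take $\nu\equiv1$ and $h_d(x)=x/\sqrt{x^2+\epsilon_d}$. For fixed $\epsilon_d>0$ this is called Exact MUON in \cite{JS}. We call the case $\epsilon_d=0$ \emph{unregularized} MUON.
\end{example}

\begin{example}[Newton--Schulz]\label{ex:ns}
Take the Frobenius normalization and $h_d(x)=\phi^{\circ\mathsf k_d}(x\wedge1)$, where $\phi(x)=(3x-x^3)/2$. This is an $\epsilon_d$-filter with $\epsilon_d=(2/3)^{2\mathsf k_d}$ (Lemma~\ref{lem:ns}). The non-monotone quintic of \cite{Jordan} is not covered.
\end{example}

\subsection{Main result}

Fix an integer $K\ge0$, an open convex set $\mathcal W\subseteq\RR^{q'}$, and a relatively open set $\cO$ of states $(G,w)$ with $G\succeq0$ and $w\in\mathcal W$. We make three assumptions. The first describes the subspace in which $\alpha$ lies.

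\begin{assumption}[Factorization]\label{as:factor}
On $\mathcal W$ we have $\alpha=B(w)e$, where $B\in C^{K+1}(\mathcal W;\RR^{q\times r})$ and $e=e(J,P,w)\in\RR^r$ is continuous and grows polynomially in $P$, locally uniformly in $w$. For $0\le k\le K$, the space
\[
\cS_k(w)=\operatorname{span}\bigl\{\operatorname{range}\nabla^iB(w)[s^{\otimes i}]:\ 0\le i\le k,\ s\in\RR^{q'}\bigr\}\subseteq\RR^q
\]
has constant dimension on $\cO$.
\end{assumption}

Put $\cS_{-1}=\{0\}$. For $k\le K$, let $\Pi_k(w)$ be the orthogonal projection onto $\cS_k\cap\cS_{k-1}^\perp$, and let $\Pi_{K+1}(w)$ be the projection onto $\cS_K^\perp$. These are continuous on $\cO$. The momentum has size $\kappa^k$ on the range of $\Pi_k$. The second assumption says how the filter treats these scales.

\begin{assumption}[Scales]\label{as:scales}
For $0\le k\le K$ and $x\ge0$, the limit $h^{(k)}(x)=\lim_dh_d(\kappa^kx)$ exists. Moreover, either $\epsilon_d\gg\kappa^{2K+2}$ or $\cS_K=\RR^q$.
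\end{assumption}

By \eqref{eq:filter}, on $(0,\infty)$ we have
\begin{equation}\label{eq:regimes}
h^{(k)}=0\ \text{ if }\epsilon_d\gg\kappa^{2k},\qquad h^{(k)}>0\ \text{ if }\epsilon_d=O(\kappa^{2k}),\qquad h^{(k)}=1\ \text{ if }\epsilon_d\ll\kappa^{2k}.
\end{equation}

We now define the fast process at a state $u\in\cO$. Let $(J_t,\zeta_t)_{t\in\mathbb Z}$ be i.i.d., with $\zeta_t\sim\mathcal N(0,I_p)$ independent of $J_t$, and put $\tilde P_t=G^{J_t}+G^{1/2}\zeta_t$. Evaluate $\tilde e_t,\tilde\alpha_t,\tilde g_t$ at $(J_t,\tilde P_t,w)$, and let $\tilde D_t$ be the stationary SGD or ADAM direction generated by $(\tilde g_t)$. The new ingredient is the position of the head $j$ steps in the past, measured in units of $\kappa$:
\[
\tilde s_{t,j}=\tilde D_{t-1}+\dots+\tilde D_{t-j},\qquad \tilde s_{t,0}=0 .
\]
Let $\tilde A_t:\RR^q\to\ell^2(\mathbb N_0)$ be the matrix with rows
\begin{equation}\label{eq:rows}
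\tilde a_{t,j}=\omega_j\sum_{k=0}^{K+1}\frac1{k!}\,\Pi_k\nabla^kB(w)[\tilde s_{t,j}^{\otimes k}]\,\tilde e_{t-j},\qquad j\ge0 .
\end{equation}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
For each $u\in\cO$, $\tilde A_0$ is almost surely injective on $\cS_K(w)$.
\end{assumption}

For an SGD head, this holds whenever $\tilde e_0$ and $\tilde g_0$ have nonsingular second moment matrices. See Lemma~\ref{lem:nondeg}, which also treats ADAM.

For a linear map $A$ from $\RR^q$ to a Hilbert space, let $A^{(k)}$ be $A\Pi_k$ followed by the orthogonal projection onto $(A\cS_{k-1})^\perp$. This is block Gram--Schmidt. Define
\begin{equation}\label{eq:H}
\mathsf H(A)=\sum_{k=0}^Kh^{(k)}\bigl(A^{(k)}/\nu(A\Pi_0)\bigr),
\end{equation}
and let $\tilde c_{t,j}\in\RR^q$ be the $j$th row of $\mathsf H(\tilde A_t)$. It is the weight of sample $t-j$ in update $t$, so the total weight of sample $0$ is $\bar c=\sum_{j\ge0}\tilde c_{j,j}$. The effective drift is
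\begin{equation}\label{eq:drift}
\Psi(u)=\bigl(-F-F^\top+c_\delta\cD,\ -\gamma\,\EE\tilde D_0\bigr),\qquad F=\EE[\bar c\,\tilde P_0^\top],\qquad \cD=\EE[\bar c\,\bar c^\top].
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:factor}--\ref{as:nondeg}, $\Psi$ is well defined and continuous on $\cO$. Let $\cK\subset\cO$ be compact, let $\tau=\inf\{n:u_n\notin\cK\}$, and fix $T>0$. Then, uniformly in the initialization,
\begin{equation}\label{eq:main}
\EE\max_{n\le\tau\wedge(T/\delta)}\Bigl|u_n-u_0-\delta\sum_{i<n}\Psi(u_i)\Bigr|\longrightarrow0 .
\end{equation}
Hence, if $u_0$ converges, the stopped and interpolated processes are tight, and every limit point solves $\dot u=\Psi(u)$ until it leaves the relative interior of $\cK$. If in addition $\Psi$ is locally Lipschitz and the solution stays in $\cO$ on $[0,T]$, then $u_{\lfloor t/\delta\rfloor}$ converges to it uniformly on $[0,T]$ in probability.
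\end{theorem}

Let us compare this with the frozen drift. Put $\tilde C_t=\sum_j\omega_j^2\tilde\alpha_{t-j}\tilde\alpha_{t-j}^\top$ and $\tilde R_t=(\tilde C_t+\epsilon I)^{-1/2}$, with the inverse taken on $\cS_0$. Let $\Psi^{\rm fr}_\epsilon$ be the drift \eqref{eq:drift} with
\begin{equation}\label{eq:frozen}
F=\sum_{j\ge0}\omega_j\EE[\tilde R_0\tilde\alpha_{-j}\tilde P_{-j}^\top],\qquad
\cD=\EE[\tilde R_0\tilde C_0\tilde R_0]+\sum_{i\ge1}\beta^i\,\EE[\tilde R_0\tilde C_0\tilde R_i+\tilde R_i\tilde C_0\tilde R_0].
\end{equation}
For $\epsilon>0$ this is the drift of \cite[Proposition 9.3]{JS}.

\begin{corollary}[Averaging above the threshold]\label{cor:frozen}
Suppose that Assumption~\ref{as:factor} holds with $K=0$, that $\EE[\tilde e_0\tilde e_0^\top]\succ0$ on $\cO$, and that $\kappa^2\ll\epsilon_d\to0$. Then Theorem~\ref{thm:main} holds with $\Psi=\Psi_0^{\rm fr}=\lim_{\epsilon\downarrow0}\Psi^{\rm fr}_\epsilon$.
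\end{corollary}

\begin{remark}
The corollary applies to every model with $\Upsilon\in C^2$ near a generic state. Indeed, the span of all values of $\nabla_z\Upsilon(\cdot,\cdot,w;\cdot)$ has lower semicontinuous dimension. This dimension is therefore locally constant, say equal to $r$, on an open dense set of $w$. Locally on that set, take the columns of $B(w)$ to be the gradients at $r$ fixed points where they form a basis. If the student and teacher directions are linearly independent, then $(z,z_*)$ has full support given $J$, so $\EE[\tilde e_0\tilde e_0^\top]\succ0$.
\end{remark}

\section{Applications: Phenomena Below the Threshold}\label{sec:app}

\subsection{Sharpness of the threshold and a staircase of limits}

\begin{example}\label{ex:stairs}
Let $y=\pm1$ be uniform, let $X=y\mu+Z$ with $|\mu|=1$, and let $q\ge2$. The head is a scalar that pools the neurons geometrically. We use the correlation loss with a quadratic penalty,
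\[
\Upsilon=-y\sum_{i=1}^qw^{i-1}z_i+\frac{w^2}2,\qquad \theta_0=0,\quad w_0=1 .
\]
Write $\cR$ for the population risk and $\lambda=\sqrt{(1+\beta)/(1-\beta)}$.
\end{example}

\begin{theorem}\label{thm:stairs}
Consider Example~\ref{ex:stairs} with an SGD or ADAM head. Suppose that $\epsilon_d\to0$ and that the limits $h^{(1)},\dots,h^{(q-1)}$ exist. There are constants $x_k>0$, not depending on the filters, such that the following hold with $\chi_k=h^{(k)}(x_k)$. The statistics are tight on some interval $[0,t_0]$, and every limit point satisfies, as $t\downarrow0$,
\[
\|\theta\|_F^2(t)=c_\delta\lambda^2\bigl(1+\chi_1^2+\dots+\chi_{q-1}^2\bigr)\,t+o(t).
\]
For the SGD head, if $\cR^{\rm fr}$ denotes the risk along $\dot u=\Psi_0^{\rm fr}(u)$, then
\[
\cR(t)=\cR^{\rm fr}(t)+\gamma\lambda\chi_1\sqrt{q(q^2-1)/12}\;t^2+o(t^2).
\]
\end{theorem}

The limits $h^{(k)}$ always exist along subsequences, by Helly's theorem, and the frozen drift corresponds to $\chi_1=\dots=\chi_{q-1}=0$. Take $\kappa=\delta=c_\delta/d$ and $\epsilon_d\to0$. By \eqref{eq:regimes}, the frozen ODE describes this model \emph{if and only if} $\epsilon_d\gg\delta^2$. Moreover, if $\epsilon_d=\delta^{2x}$ with $x>0$ not an integer, the initial growth rate of $\|\theta\|_F^2$ is
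\[
c_\delta\,\frac{1+\beta}{1-\beta}\,\min\{\lceil x\rceil,q\}.
\]
For $\epsilon_d=0$ the last factor is $q$. Thus exchanging the limits $\epsilon\downarrow0$ and $d\to\infty$ changes the rate by a factor equal to the width. Also, no fixed power of $\delta$ is a small enough regularizer to reproduce unregularized MUON in all models.

\subsection{Erasure of unused features}

Suppose now that the head is a matrix $W\in\RR^{q\times r}$ of rank $r<q$, trained by SGD, and that $\Upsilon=\ell(W^\top z,z_*;J)$. The function $\ell$ may contain any fixed smooth downstream network. Here $B(W)=W$, $e$ is the gradient of $\ell$ in its first argument, and $\cS_1=\RR^q$, so we take $K=1$. We call the columns of $\theta W$ \emph{active} and those of $\theta\Pi_1$ \emph{silent}. The gradient in $\theta$ annihilates the range of $\Pi_1$, so the frozen first-layer drift does not act on the silent neurons.

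\begin{proposition}\label{prop:sign}
Let $\epsilon_d\ll\kappa^2$. Let $u\in\cO$ be a state where the silent neurons are orthogonal to the active neurons, to the means, and to the teacher directions that enter $\ell$. Then the drift at $u$ gives
\[
\frac{d}{dt}\|\theta\Pi_1\|_F^2=-2\mathfrak a+c_\delta\mathfrak b,\qquad \mathfrak a,\mathfrak b>0 .
\]
Neither coefficient depends on $c_\delta$ or $\gamma$. Under rescaling of the silent neurons, $\mathfrak a$ is homogeneous of degree one and $\mathfrak b$ of degree zero.
\end{proposition}

The first term thus acts like a penalty on the unsquared norm of the silent neurons. For least squares we can follow its effect for all times.

\begin{example}[Fine-tuning a linear network]\label{ex:ls}
Let $X\sim\mathcal N(0,I_d)$, let $q\ge2$, and let $\theta_*,\varphi^2,\dots,\varphi^q$ be orthonormal. Take
\[
\Upsilon=\tfrac12\bigl(w^\top\theta^\top X-\langle\theta_*,X\rangle\bigr)^2,\qquad \theta_0=(0,\varphi^2,\dots,\varphi^q),\qquad w_0=(1,0,\dots,0).
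\]
The $\varphi^i$ represent previously learned features. We track them as additional teacher directions.
\end{example}

\begin{theorem}\label{thm:erase}
Consider Example~\ref{ex:ls} with an SGD head, $c_\delta>0$ and $\epsilon_d\to0$. There are $a,b>0$, depending only on $\beta$ and $q$, with the following property. In each of the two cases below, for $2\le i\le q$, the pair $(|\theta^i|,\langle\theta^i,\varphi^i\rangle)$ at step $\lfloor t/\delta\rfloor$ converges to $(R_t,m_t)$, locally uniformly in probability. All other overlaps of neurons with $\varphi^i$ tend to zero.
\begin{enumerate}
\item[(i)] If $\epsilon_d\gg\kappa^2$, then $R_t=m_t=1$ for all $t$.
\item[(ii)] If $\epsilon_d\ll\kappa^2$, then with $R_\infty=c_\delta b/(2a)$,
\[
R_t=R_\infty+(1-R_\infty)m_t,\qquad (1-R_\infty)(1-m_t)+R_\infty\log(1/m_t)=at .
\]
\end{enumerate}
The limiting population risk is the same in the two cases.
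\end{theorem}

In case (ii) the alignment $m_t/R_t$ tends to zero exponentially, so the old features are lost, and the training risk does not reveal this. A small learning rate is no remedy, since $m_t\to(1-at)_+$ as $c_\delta\downarrow0$. For unregularized MUON, case (ii) holds for every admissible $\kappa>0$, for example $\kappa=e^{-d}$. In contrast, if $\kappa=0$ the momentum has rank one and the silent neurons never move.

\section{Proof of Dynamics}\label{sec:proof}

Fix $\cK$. We may assume that the initialization is deterministic with $u_0\in\cK$. Throughout, $d$ is large, and constants do not depend on $d$, on $n$, or on the initial values of $v$ and $w$. Put $L=\lceil d^{1/4}\rceil$, $\bar X_n=X_n/\sqrt d$ and $I_n=\one\{n\le\tau\}$. If $I_n=1$, then $u_0,\dots,u_{n-1}\in\cK$.

\subsection{Step 1: Expansion in the past samples}

Choose measurably $O_{n-1}\in\RR^{d\times p}$ with orthonormal columns and $v_{n-1}=O_{n-1}G_{n-1}^{1/2}$. Put $\zeta_n=O_{n-1}^\top Z_n$. Then $(J_n,\zeta_n)$ is independent of the past and has the law used in Section~\ref{sec:setup}, and
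\[
P_n=G_{n-1}^{J_n}+G_{n-1}^{1/2}\zeta_n .
\]
Extend this sequence independently to $n\le0$, and call $\sy_n=(J_{n-j},\zeta_{n-j})_{j\ge0}$ the \emph{history} at time $n$. The fast process at times $t\le0$ is a function of a state and a history. Let $\sy_n'$ be $\sy_n$ with its entries $j\ge L$ replaced by fresh independent copies. Let $\cF_n$ contain all randomness up to time $n$, including these copies. Then $\sy_n'$ is independent of $\cF_{n-L}$.

The variables $I_nP_n$ and $I_nD_n$ have bounded moments of all orders, and $\|U_n\|_{\rm op}\le1$. Hence
\begin{equation}\label{eq:slow}
\|I_n(u_n-u_{n-1})\|_{L^m}\le C_md^{-1/2},\qquad m\ge1 .
\end{equation}
Write $U_n=N_n\mathsf R_n$. Here the symmetric matrix $\mathsf R_n$ vanishes on $\ker N_n$, and it has eigenvalue $h_d(\sigma/\nu(N_n))/\sigma$ on each right singular vector with singular value $\sigma>0$. Then
\[
U_n=\sum_{j<n}\bar X_{n-j}c_{n,j}^\top,\qquad c_{n,j}=\omega_j\mathsf R_n\alpha_{n-j}.
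\]
Since $v_{n-1}=v_{n-j-1}-\delta\sqrt d\sum_{i=1}^jU_{n-i}$, the increment $\Delta_n=(u_n-u_{n-1})/\delta$ is exactly
\begin{equation}\label{eq:incr}
\begin{aligned}
\Delta_n&=\bigl(-\Xi_n-\Xi_n^\top+\delta d\,U_n^\top U_n,\ -(\kappa/\delta)D_n\bigr),\\
\Xi_n&=\sqrt d\,U_n^\top v_{n-1}=\sum_{j<n}c_{n,j}\Bigl(P_{n-j}-\delta d\sum_{i=1}^jU_{n-i}^\top\bar X_{n-j}\Bigr)^\top .
\end{aligned}
\end{equation}
The next two propositions are proved in Section~\ref{sec:coef}.

\begin{proposition}[Decay of memory]\label{prop:decay}
There are events $\cE_n\subseteq\{n\le\tau\}$ such that, for all $m\ge1$,
\[
\PP(\{n\le\tau\}\setminus\cE_n)\le C_md^{-m},\qquad \|c_{n,j}\one_{\cE_n}\|_{L^m}\le C_m(1+j)^{-m}.
\]
\end{proposition}

\begin{proposition}[Local limit]\label{prop:local}
Evaluate the fast process at $(u_{n-L},\sy_n')$, and fix $i,j\ge0$. After multiplication by $I_n$, each of
\[
P_{n-j}-\tilde P_{-j},\quad D_n-\tilde D_0,\quad U_{n-i}^\top\bar X_{n-i-j}-\tilde c_{-i,j},\quad U_n^\top U_n-\sum_l\tilde c_{0,l}\tilde c_{0,l}^\top,\quad c_{n,j}-\tilde c_{0,j}
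\]
tends to zero in probability, uniformly in $n\ge L$ and in the initialization. Moreover, $\tilde c_{0,j}$ is continuous in probability as a function of $u\in\cO$.
\end{proposition}

\subsection{Step 2: Identification of the drift}

Given $u\in\cK$, apply both propositions on a compact neighbourhood of $\cK$, with $u_0=u$ and $n=L$. By \eqref{eq:slow} and Fatou's lemma,
\begin{equation}\label{eq:limdecay}
\sup_{u\in\cK}\|\tilde c_{0,j}\|_{L^m}\le C_m(1+j)^{-m}.
\end{equation}
So $\Psi$ is well defined, and it is continuous by uniform integrability. Define
\[
\Phi=\Bigl(-\tilde\Xi-\tilde\Xi^\top+c_\delta\sum_j\tilde c_{0,j}\tilde c_{0,j}^\top,\ -\gamma\tilde D_0\Bigr),\qquad
\tilde\Xi=\sum_j\tilde c_{0,j}\Bigl(\tilde P_{-j}-c_\delta\sum_{i=1}^j\tilde c_{-i,j-i}\Bigr)^\top .
\]
Shifting time by $j$ in the $j$th term gives
\[
\EE\tilde\Xi=F-c_\delta\sum_{j'<j}\EE[\tilde c_{j,j}\tilde c_{j',j'}^\top],\qquad \EE[\tilde c_{0,j}\tilde c_{0,j}^\top]=\EE[\tilde c_{j,j}\tilde c_{j,j}^\top].
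\]
Therefore $\EE\Phi=\Psi(u)$. By \eqref{eq:limdecay}, $\Phi$ is bounded in $L^2$, uniformly on $\cK$.

On $\cE_n$, the $j$th term of $\Xi_n$ has $L^2$ norm at most $C(1+j)^{-2}$. This follows from Proposition~\ref{prop:decay} and H\"older's inequality, because the bracket in \eqref{eq:incr} is bounded by $|P_{n-j}|+Cj|\bar X_{n-j}|$. The event $\{n\le\tau\}\setminus\cE_n$ contributes $o(1)$ in $L^2$, because $I_n|\Xi_n|\le C\sqrt d$. So $I_n\Delta_n$ is bounded in $L^2$, and the series $\Xi_n$ and $\tilde\Xi$ can be truncated with uniformly small error. Proposition~\ref{prop:local} applied to the remaining terms gives
\begin{equation}\label{eq:L1}
\sup_{n\ge L}\EE\bigl[I_n|\Delta_n-\Phi(u_{n-L},\sy_n')|\bigr]\to0 .
\end{equation}

\subsection{Step 3: Averaging}

For $n\ge L$ let
\[
\xi_n=\one\{n-L<\tau\}\bigl(\Phi(u_{n-L},\sy_n')-\Psi(u_{n-L})\bigr).
\]
It is $\cF_n$-measurable, bounded in $L^2$, and centred given $\cF_{n-L}$. Split $\sum\xi_n$ into $L$ martingales according to $n$ modulo $L$. Doob's inequality gives
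\[
\EE\max_{n\le T/\delta}\Bigl|\delta\sum_{i=L}^n\xi_i\Bigr|\le C\delta L\sqrt{1+T/(\delta L)}\to0 .
\]
Dropping the first $L$ increments and shifting the index of $\Psi(u_{n-L})$ cost $O(\delta L)$ in $L^1$. With \eqref{eq:L1} this proves \eqref{eq:main}. The remaining assertions of Theorem~\ref{thm:main} follow from the boundedness and continuity of $\Psi$ on $\cK$, and from Gr\"onwall's inequality on a compact neighbourhood of the solution. \qed

\begin{proof}[Proof of Corollary~\ref{cor:frozen}]
Assumption~\ref{as:scales} holds with $K=0$ and $h^{(0)}=1$. Assumption~\ref{as:nondeg} holds because the $\tilde e_{-j}$ almost surely span $\RR^r$. By \eqref{eq:H}, $\tilde c_{t,j}=\omega_j\tilde R_t\tilde\alpha_{t-j}$ with $\epsilon=0$. For any $\epsilon\ge0$, these coefficients satisfy
\[
\sum_j\EE[\tilde c_{j,j}\tilde c_{j+i,j+i}^\top]=\beta^i\,\EE[\tilde R_0\tilde C_0\tilde R_i]
\]
by stationarity, so \eqref{eq:drift} becomes \eqref{eq:frozen}. The coefficients are largest in norm at $\epsilon=0$. Hence \eqref{eq:limdecay} and dominated convergence give $\Psi^{\rm fr}_\epsilon\to\Psi_0^{\rm fr}$.
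\end{proof}

\section{Orthogonalization of graded matrices}

The first lemma extends a bound of the type in \cite{Li} from the polar factor to all filters.

\begin{lemma}\label{lem:pert}
Let $h$ be an $\epsilon$-filter, $N,N'\in\RR^{d\times q}$, and $E\in\RR^{q\times q}$ invertible. Then
\[
\|h(NE)-h(N)\|_F\le2\|E-I\|_F+2\|E^{-1}-I\|_F .
\]
If $\epsilon>0$, then also $\|h(N')-h(N)\|_F\le\epsilon^{-1/2}\|N'-N\|_F$.
\end{lemma}

\begin{proof}
For $0\le x<y$ we have $0\le h(y)-h(x)\le(y-x)h(y)/y$. So the odd extension of $h$ is $\epsilon^{-1/2}$-Lipschitz and satisfies
\begin{equation}\label{eq:loglip}
|h(x)-h(y)|\le2|x-y|/\max\{|x|,|y|\}.
\end{equation}
Let $H=\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$, and define $H'$ in the same way from $N'$. The off-diagonal block of $h(H)$ is $h(N)$. For eigenpairs $(x,f)$ of $H$ and $(y,f')$ of $H'$,
\[
f^\top(h(H')-h(H))f'=(h(y)-h(x))f^\top f',\qquad f^\top(H'-H)f'=(y-x)f^\top f' .
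\]
Summing squares over orthonormal eigenbases gives the second bound. If $N'=NE$, then $H'=\bar E^\top H\bar E$ with $\bar E=\operatorname{diag}(I,E)$. Hence $H'-H=H(\bar E-I)+(I-\bar E^{-\top})H'$, and
\[
(y-x)f^\top f'=x\,f^\top(\bar E-I)f'+y\,f^\top(I-\bar E^{-\top})f' .
\]
Apply \eqref{eq:loglip} and sum squares again.
\end{proof}

Put $\Lambda(w)=\sum_{k=0}^{K+1}\kappa^k\Pi_k(w)$ and $\fs(A,w)=\lambda_{\min}(A^\top A+\Pi_{K+1}(w))$. Note that $\fs>0$ exactly when $A$ is injective on $\cS_K$.

\begin{lemma}\label{lem:graded}
On $\{\fs>0\}$ we have $\mathsf H(A)=A\,\mathsf T(A^\top A,w)$ for a continuous function $\mathsf T$. For every $c>0$,
\[
\bigl\|h_d\bigl(A\Lambda/\nu(A\Lambda)\bigr)-\mathsf H(A)\bigr\|_F\to0,
\]
uniformly over states in $\cK$ and over $A\in\RR^{d\times q}$ with $\|A\|_F\le1/c$ and $\fs(A,w)\ge c$.
\end{lemma}

\begin{proof}
For $x$ in the range of $\Pi_k$ with $k\le K$,
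\begin{equation}\label{eq:lower}
|A^{(k)}x|=\min_{x'\in\cS_{k-1}}|A(x+x')|\ge\sqrt\fs\,|x| .
\end{equation}
With $S=A^\top A$ and $\Pi_{<k}=\sum_{i<k}\Pi_i$, we have $A^{(k)}=A(I-(\Pi_{<k}S\Pi_{<k})^+S)\Pi_k$. All ranks here are constant, and $h^{(k)}$ is continuous on $(0,\infty)$ by \eqref{eq:loglip}. This gives the first claim.

For the second, $\nu(A\Lambda)=\nu_0(1+O(\kappa))$, where $\nu_0=\nu(A\Pi_0)$ is bounded above and below. By Lemma~\ref{lem:pert} we may replace $\nu(A\Lambda)$ by $\nu_0$. We may also delete the term $\kappa^{K+1}A\Pi_{K+1}$: either it is zero, or deleting it costs $O(\kappa^{K+1}/\sqrt{\epsilon_d})=o(1)$.

Let $\bar A=\sum_{k\le K}A^{(k)}$. Gram--Schmidt gives $A(I-\Pi_{K+1})=\bar A(I+\sum_{k\le K}E_k)$, where $E_k=\Pi_{<k}E_k\Pi_k$ is bounded by \eqref{eq:lower}. Since $\|\Lambda^{-1}E_k\Lambda\|\le\kappa\|E_k\|$,
\[
A(I-\Pi_{K+1})\Lambda=\bar A\Lambda\,(I+O(\kappa)).
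\]
By Lemma~\ref{lem:pert} we may drop the last factor. The blocks $A^{(k)}$ have mutually orthogonal row spaces and column spaces, so $h_d(\bar A\Lambda/\nu_0)=\sum_kh_d(\kappa^kA^{(k)}/\nu_0)$. The nonzero singular values of $A^{(k)}/\nu_0$ lie in a fixed compact subset of $(0,\infty)$. On that set $h_d(\kappa^k\,\cdot)\to h^{(k)}$ uniformly, by \eqref{eq:loglip}.
\end{proof}

\section{Controlling the coefficients}\label{sec:coef}

\subsection{Comparison with the fast process}

Let $A_n$ have rows $\omega_j\alpha_{n-j}$ for $j<n$ and zero rows afterwards, so that $N_nx=\sum_j(A_nx)_j\bar X_{n-j}$. For $n\le\tau$, put $\Lambda_n=\Lambda(w_{n-1})$ and $\hat A_n=A_n\Lambda_n^{-1}$. The rows of $\hat A_n$ are
\[
\hat a_{n,j}=\omega_j\Lambda_n^{-1}B(w_{n-1}+\kappa s_{n,j})\,e_{n-j},\qquad s_{n,j}=D_{n-1}+\dots+D_{n-j}.
\]
Since $\Pi_k\nabla^iB=0$ for $i<k$, Taylor's formula gives, for $1\le k\le K+1$,
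\begin{equation}\label{eq:taylor}
\kappa^{-k}\Pi_k(w)B(w+\kappa s)=\int_0^1\frac{(1-x)^{k-1}}{(k-1)!}\,\Pi_k(w)\nabla^kB(w+x\kappa s)[s^{\otimes k}]\,dx .
\end{equation}
We use this only when $w$ and $w+\kappa s$ are heads of states in $\cK$. The segment between them then lies in a fixed compact subset of $\mathcal W$.

For a history $\sy=(J_{-j},\zeta_{-j})_{j\ge0}$, let $V(\sy)=\sup_j(1+|\zeta_{-j}|)/(1+j)$. This variable has all moments, and $\Omega_M=\{V\le M\}$ is compact in the product topology. Before $\tau$, polynomial growth bounds $|e_{n-j}|$, $|g_{n-j}|$, $|D_{n-j}|$ and $|s_{n,j}|$ by $C((1+j)V(\sy_n))^C$. So \eqref{eq:taylor} yields
\begin{equation}\label{eq:env}
I_n|\hat a_{n,j}|\le C\beta^j\bigl((1+j)V(\sy_n)\bigr)^C .
\end{equation}
The same bound holds for $\tilde a_{0,j}(u,\sy)$, uniformly in $u\in\cK$.

\begin{lemma}\label{lem:compare}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] There are $M\ge1$ and $c>0$ such that $\PP(\sy\in\Omega_M,\ \fs(\tilde A_0(u,\sy),w)>c)>1-\eta$ for all $u\in\cK$.
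\item[(b)] For each $M$ there are $l_0$ and $\rho>0$ such that the following holds for large $d$. Let $u\in\cK$ and $l_0\le n\le\tau$. Suppose that $\sy,\sy_n\in\Omega_M$ agree in their first $l_0$ entries and that $|u_{n-j}-u|\le\rho$ for $1\le j\le l_0$. Then, with the fast process evaluated at $(u,\sy)$,
\[
|P_n-\tilde P_0|+|D_n-\tilde D_0|+\|\hat A_n-\tilde A_0\|_F\le\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The series defining the ADAM averages converge uniformly on $\cK\times\Omega_M$. With \eqref{eq:env}, this shows that $\tilde A_0$ is continuous there. For (a), choose $M$ with $\PP(\Omega_M)>1-\eta$. For each $c$, the set of $u\in\cK$ satisfying the inequality is relatively open, by Fatou's lemma. These sets increase to $\cK$ as $c\downarrow0$, by Assumption~\ref{as:nondeg}. By compactness, one of them equals $\cK$.

For (b), \eqref{eq:env} shows that it suffices to compare a fixed number of rows. These rows, as well as $P_n$ and $D_n$, depend on the samples of lag at least $l_0$ only through the ADAM averages. That dependence is uniformly small when $l_0$ is large. For smaller lags, the two processes evaluate the same continuous functions on a compact set, at the same noise and at states within distance $\rho$. Finally, \eqref{eq:taylor} converges to the corresponding term of \eqref{eq:rows} as $\kappa\to0$, uniformly for bounded $s$.
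\end{proof}

\subsection{Proof of Proposition~\ref{prop:decay}}

Take $M$ and $c$ from Lemma~\ref{lem:compare}(a) with $\eta=1/2$. Call a time $1\le t\le\tau$ \emph{good} if $\sy_t\in\Omega_M$ and $\fs(\hat A_t,w_{t-1})\ge c/2$. Let $\sa_n$ be the least $a\ge0$ such that $n-a$ is good, with $\sa_n=n$ if there is none. We claim that
\begin{equation}\label{eq:age}
\PP(n\le\tau,\ \sa_n>a)\le C_m(1+a)^{-m},\qquad 0\le a\le L .
\end{equation}

We may assume that $a$ is a large integer and $a<n$. Put $l=\lfloor\sqrt a\rfloor$, $u=u_{n-a}$, and $t_i=n-il$ for $0\le i<l$. Let $\sy^i$ be $\sy_{t_i}$ with its entries $j\ge l$ resampled independently. The $\sy^i$ are i.i.d.\ and independent of $\cF_{n-a}$. On $\{n\le\tau\}$ we have the following three facts.
\begin{itemize}
\item Outside probability $2^{-l}$, some $i$ has $\sy^i\in\Omega_M$ and $\fs(\tilde A_0(u,\sy^i),w)>c$.
\item Outside probability $Cle^{-l^2/4}$, $|\zeta_{t_i-j}|\le j$ for all $i$ and all $j\ge l$. In that case $\sy^i\in\Omega_M$ implies $\sy_{t_i}\in\Omega_M$.
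\item For any fixed $\rho>0$, outside probability $C_md^{-m}$, $|u_t-u|\le\rho$ for $n-a\le t<n$. This follows from \eqref{eq:slow} and Markov's inequality.
\end{itemize}
When all three hold, Lemma~\ref{lem:compare}(b) and the continuity of $\fs$ show that some $t_i$ is good. This proves \eqref{eq:age}.

Next we bound the leverage scores. Put $\|x\|_n^2=|A_nx|^2+\epsilon_d|x|^2$. Suppose that $t=n-\sa_n$ is good. The rows $j\ge\sa_n$ of $A_n$ form the matrix $\beta^{\sa_n}\hat A_t\Lambda_t$. By Assumption~\ref{as:scales}, $|\Pi_{K+1}(w_{t-1})\Lambda_tx|^2\le\epsilon_d|x|^2$. Hence $\|x\|_n^2\ge(c/2)\beta^{2\sa_n}|\Lambda_tx|^2$. By \eqref{eq:env} at time $t$,
\begin{equation}\label{eq:lev}
|(A_nx)_j|\le C\beta^{j-\sa_n}(1+j)^C\|x\|_n,\qquad j\ge\sa_n .
\end{equation}
If there is no good time, these rows vanish, so \eqref{eq:lev} still holds. For every $j$ we also have $|(A_nx)_j|\le\|x\|_n$.

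Let $\cE_n$ be the event that $n\le\tau$, that $\sa_n\le L/2$, that $|\bar X_{n-j}|\le2+j$ for all $j<n$, and that the matrix with columns $(\bar X_{n-j})_{j<L\wedge n}$ has least singular value at least $1/2$. The means are bounded, so by Gaussian concentration the last two conditions fail with probability exponentially small in $d$. With \eqref{eq:age} this gives the first assertion. On $\cE_n$, \eqref{eq:lev} yields
\[
|N_nx|\ge\tfrac12|A_nx|-\sum_{j\ge L}(3+j)|(A_nx)_j|\ge\tfrac12|A_nx|-o(1)\|x\|_n .
\]
Therefore $\|x\|_n\le C(|N_nx|+\sqrt{\epsilon_d}\,|x|)$.

Apply this to $x=\mathsf R_ny$ with $|y|=1$. Then $|N_nx|=|U_ny|\le1$, and $\sqrt{\epsilon_d}\,|x|\le1/\nu(N_n)\le C$ by \eqref{eq:filter}. So $\|x\|_n\le C$. Since $(A_nx)_j=\langle y,c_{n,j}\rangle$, we conclude that on $\cE_n$
\[
|c_{n,j}|\le C\one\{\sa_n>j/2\}+C\beta^{j/2}(1+j)^C .
\]
The indicator vanishes for $j\ge L$, and \eqref{eq:age} controls it for $j<L$. \qed

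\subsection{Proof of Proposition~\ref{prop:local}}

All statements are made on $\{n\le\tau\}$. Let $t=n-i$. By \eqref{eq:slow}, Lemma~\ref{lem:compare}(b), and the tightness of $V$, the first two differences and $\hat A_t-\tilde A_{-i}$ tend to zero in probability. By Lemma~\ref{lem:compare}(a) and the independence of $\sy_n'$ from $u_{n-L}$, the variable $1/\fs(\tilde A_{-i},w_{n-L})$ is tight.

Put $\hat N_t=N_t\Lambda_t^{-1}=\sum_j\bar X_{t-j}\hat a_{t,j}^\top$. For all times $t',t''$,
\begin{equation}\label{eq:orth}
\|\langle\bar X_{t'},\bar X_{t''}\rangle-\one\{t'=t''\}\|_{L^m}\le C_md^{-1/2}.
\end{equation}
By \eqref{eq:env} and H\"older's inequality, both $\hat N_t^\top\hat N_t-\hat A_t^\top\hat A_t$ and $\hat N_t^\top\bar X_{t-j}-\hat a_{t,j}$ are therefore $O(d^{-1/2})$ in $L^1$. Lemma~\ref{lem:graded}, applied to $\hat N_t$, now gives
\[
U_t=\hat N_t\,\mathsf T(\tilde A_{-i}^\top\tilde A_{-i},w_{n-L})+o(1)
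\]
in probability. The matrix $\tilde A_{-i}\mathsf T(\tilde A_{-i}^\top\tilde A_{-i},w_{n-L})$ has rows $\tilde c_{-i,j}$, so the third and fourth limits follow. By \eqref{eq:orth} and Proposition~\ref{prop:decay}, $(U_n^\top\bar X_{n-j}-c_{n,j})\one_{\cE_n}$ is $O(d^{-1/2})$ in $L^1$. This gives the fifth limit. Continuity of $\tilde c_{0,j}$ follows from that of $\tilde A_0$ and $\mathsf T$, and Assumption~\ref{as:nondeg}. \qed

\section{The Geometric Pooling Model}\label{sec:stairs}

In this section and the next we drop the tildes from the fast process.

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Here $B(w)=(1,w,\dots,w^{q-1})$, $e=-y$ and $\dim\cS_k=k+1$. We take $K=q-1$, so that $\cS_K=\RR^q$. The vectors $b_k=\Pi_kB^{(k)}(w)/k!$ are nonzero and orthogonal. Put $\hat b_k=b_k/|b_k|$. The rows \eqref{eq:rows} are
\[
a_{t,j}=-y_{t-j}\,\omega_j\sum_{k<q}s_{t,j}^k\,b_k .
\]
Let $\cO=\{u:\EE D_0\ne0\}$, which is open. On $\cO$ the ergodic theorem gives $|s_{0,j}|\to\infty$. So no nonzero polynomial vanishes at every $s_{0,j}$, and Assumption~\ref{as:nondeg} holds.

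At the initial state $z=0$ and $g=1$. Thus $D_t$ is a constant $D>0$, equal to $1$ for SGD and to $(1+\epsilon_w)^{-1/2}$ for ADAM. In particular $u_0\in\cO$. Apply Theorem~\ref{thm:main} on a compact neighbourhood of $u_0$. Since $\Psi$ is bounded there, we get tightness on some $[0,t_0]$, and every limit point is a $C^1$ solution of $\dot u=\Psi(u)$.

It remains to compute $\Psi(u_0)$. At $u_0$ we have $s_{t,j}=jD$, and the signs $y_{t-j}$ act as an isometry of $\ell^2$. So we must orthonormalize the sequences $(j^k\beta^j)_{j\ge0}$. The result is the classical discrete Laguerre system $L_k$, given by
\[
\sum_{j\ge0}L_k(j)x^j=\frac{\sqrt{1-\beta^2}}{1-\beta x}\Bigl(\frac{x-\beta}{1-\beta x}\Bigr)^k .
\]
Indeed, the first factor is the normalized reproducing kernel of the Hardy space at $\beta$, and the bracket has modulus one on the circle and vanishes at $\beta$. So these functions are orthonormal. Partial fractions show that $\beta^{-j}L_k(j)$ is a polynomial of degree $k$ with positive leading coefficient.

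Put $x_k=\|A_0^{(k)}\|_F/\nu(A_0\Pi_0)$. At $u_0$ this is a positive deterministic number. Then $c_{t,j}=-y_{t-j}\sum_k\chi_kL_k(j)\hat b_k$, with $\chi_0=1$. Setting $x=1$ above gives $\sum_jL_k(j)=\lambda$ for every $k$. Hence
\[
\bar c=-\lambda y_0\sum_{k<q}\chi_k\hat b_k .
\]
Since $z=0$, the initial derivative of $\|\theta\|_F^2$ is $c_\delta\EE|\bar c|^2$. This proves the first formula. With $m=\theta^\top\mu$, we also get $\dot m(0)=\lambda\sum_k\chi_k\hat b_k$.

Now take the SGD head. The risk is $\cR=-\langle B(w),m\rangle+w^2/2$, and $\dot w=-\gamma\,\partial_w\cR$. At every state $|e|=1$, so $\Pi_0\bar c=-\lambda y_0\hat b_0$. Along every solution, including the frozen one,
\[
\dot\cR=-\lambda|B(w)|-\gamma\bigl(w-\langle B'(w),m\rangle\bigr)^2 .
\]
Thus $\cR$ is $C^2$. Its first two derivatives at zero depend on the filters only through the term $2\gamma\langle B'(1),\dot m(0)\rangle$ of $\ddot\cR(0)$. Since $B'(1)\in\cS_1$, this term exceeds its frozen value by $2\gamma\lambda\chi_1|b_1|$. Finally, at $w=1$ we have $|b_1|^2=\sum_{i=0}^{q-1}(i-\frac{q-1}2)^2=q(q^2-1)/12$.
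\end{proof}

\section{Networks with a Linear Head}\label{sec:linear}

\subsection{The sign of the new drift}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Put $z^\perp=\Pi_1z$. By hypothesis, the $z_t^\perp$ are i.i.d.\ centred Gaussian vectors independent of $(e_t)$. Since $g=ze^\top$, we have $\Pi_1\dot W=0$ and so $\dot\Pi_1=0$. Thus \eqref{eq:drift} gives the stated equation with
\[
\mathfrak a=\EE\langle\bar c,z_0^\perp\rangle=\sum_j\EE\langle c_{0,j},z^\perp_{-j}\rangle,\qquad \mathfrak b=\EE|\Pi_1\bar c|^2 .
\]
Homogeneity follows from $h^{(1)}=1$. By Cauchy--Schwarz it remains to show that $\mathfrak a>0$.

By \eqref{eq:rows}, $\Pi_1a_{0,j}=\omega_j\sum_{i=1}^j\langle e_{-i},e_{-j}\rangle z^\perp_{-i}$. Adding the term $i=0$ changes the columns by elements of $A_0\cS_0$, so it does not affect $A_0^{(1)}$. Let $\mathsf Z$ have rows $z^\perp_{-i}$, and let $\mathsf P$ be the projection onto $(A_0\cS_0)^\perp$. Then
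\[
A_0^{(1)}=\sK\mathsf Z,\qquad \sK=\mathsf P\sK_0,\qquad (\sK_0)_{ji}=\omega_j\langle e_{-i},e_{-j}\rangle\one\{0\le i\le j\}.
\]
Condition on $(e_t)$, which determines $\sK$. The $|e_{-j}|$ grow at most polynomially. So the rows of $\sK$ have summable norms, and $\sK$ is trace class.

The key fact is that $\sK_0$ has nonnegative quadratic form. For $x\in\ell^2$ put $f_i=\sum_{j\ge i}\beta^jx_je_{-j}$. Then
\[
(\sK_0^\top x)_i=(1-\beta)\langle e_{-i},f_i\rangle,\qquad x_ie_{-i}=\beta^{-i}(f_i-f_{i+1}).
\]
Cauchy--Schwarz, applied to the square-summable sequence $\beta^{-i/2}f_i$, gives
\begin{equation}\label{eq:accretive}
\langle x,\sK_0^\top x\rangle=(1-\beta)\sum_i\beta^{-i}\langle f_i-f_{i+1},f_i\rangle\ge(1-\beta)(1-\sqrt\beta)\sum_i\beta^{-i}|f_i|^2 .
\end{equation}
This is positive unless $\sK_0^\top x=0$.

Let $\sK=\sum_i\sigma_i\mathsf u_i\mathsf v_i^\top$ be the singular value decomposition, with all $\sigma_i>0$. The sum is nonempty by Assumption~\ref{as:nondeg}. Since $\mathsf P\mathsf u_i=\mathsf u_i$, we have $\sK_0^\top\mathsf u_i=\sigma_i\mathsf v_i$. So \eqref{eq:accretive} gives $\langle\mathsf u_i,\mathsf v_i\rangle>0$ for every $i$.

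The vectors $\xi_i=\mathsf Z^\top\mathsf v_i$ are i.i.d.\ centred Gaussians, and
\[
S:=(\sK\mathsf Z)^\top\sK\mathsf Z=\sum_i\sigma_i^2\xi_i\xi_i^\top,\qquad (\sK\mathsf Z)^\top\mathsf Z=\sum_i\sigma_i\,\xi_i(\mathsf Z^\top\mathsf u_i)^\top .
\]
The second identity holds in $L^1$, because $\sK\mapsto(\sK\mathsf Z)^\top\mathsf Z$ is linear and bounded from the trace norm to $L^1$. Write $\mathsf Z^\top\mathsf u_i=\langle\mathsf u_i,\mathsf v_i\rangle\xi_i+\xi_i'$. Then $\xi_i$ is independent of $(\xi_i',(\xi_l)_{l\ne i})$, and $S$ is even in $\xi_i$. So for $\eta>0$,
\[
\EE\bigl[\tr\bigl((S+\eta)^{-1/2}(\sK\mathsf Z)^\top\mathsf Z\bigr)\bigm|(e_t)\bigr]=\sum_i\sigma_i\langle\mathsf u_i,\mathsf v_i\rangle\,\EE\bigl[\xi_i^\top(S+\eta)^{-1/2}\xi_i\bigm|(e_t)\bigr].
\]
The right side is positive and increases as $\eta\downarrow0$. The trace on the left is dominated by $\sum_j|c_{0,j}||z^\perp_{-j}|$, which is integrable by \eqref{eq:limdecay}. It converges to $\sum_j\langle c_{0,j},z_{-j}^\perp\rangle$. Hence $\mathfrak a>0$.
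\end{proof}

\subsection{Least squares}

In Example~\ref{ex:ls}, $e=\langle\theta w-\theta_*,X\rangle$. Let $\cO$ be the set of states where $w\ne0$ and the centred Gaussian vector $(e,z^\perp)\in\RR\oplus w^\perp$ has a nonsingular covariance $\Sigma$. We take $K=1$, with $h^{(0)}=1$ and $h^{(1)}\in\{0,1\}$.

\begin{lemma}\label{lem:lip}
Assumption~\ref{as:nondeg} holds on $\cO$, and $\Psi$ is locally Lipschitz there.
\end{lemma}

\begin{proof}
Work in a smooth local orthonormal frame whose first vector is $w/|w|$. Dividing the first column of $A_0$ by $|w|$ does not change $\mathsf H(A_0)$. So we may take the rows to be
\[
a_{0,j}=\omega_je_{-j}\Bigl(1,\sum_{i=1}^je_{-i}z^\perp_{-i}\Bigr).
\]
The determinant of the rows $lq,\dots,lq+q-1$ equals
\[
\mathfrak d_l=\prod_{j=lq}^{lq+q-1}\omega_je_{-j}\cdot\prod_{i=lq+1}^{lq+q-1}e_{-i}\cdot\det\bigl(z^\perp_{-lq-1},\dots,z^\perp_{-lq-q+1}\bigr).
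\]
These variables are independent. Nondegenerate Gaussian variables and Gaussian determinants have negative moments of every order less than one. So, by H\"older's inequality, each $|\mathfrak d_l|$ has a negative moment of a fixed small order. By Cauchy--Binet, $S=A_0^\top A_0$ satisfies $\det S\ge\prod_{l<n}|\mathfrak d_l|^{2/n}$ for every $n$. Hence $1/\det S$ has all moments, locally uniformly in $\Sigma$. In particular Assumption~\ref{as:nondeg} holds.

The function $\mathsf T$ of Lemma~\ref{lem:graded} is now built from products, inverses and inverse square roots of positive definite matrices. So $\mathsf T$ and its derivative are bounded by a polynomial in $\|S\|$ and $1/\det S$. Realize $(e_t,z_t^\perp)$ as $\Sigma^{1/2}$ times a standard Gaussian vector, and differentiate $c_{0,j}=\mathsf T(S)^\top a_{0,j}$ in $\Sigma$. The derivative has $L^2$ norm at most $C\beta^j(1+j)^C$. So $\Sigma\mapsto\bar c\in L^2$ is locally Lipschitz, and hence so is $\cD$. Gaussian regression gives
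\[
F=\EE[\bar c\,(e_0,z_0^\perp)^\top]\,\Sigma^{-1}\,\EE[(e_0,z_0^\perp)P_0^\top].
\]
The last factor, $\Sigma$, and $\EE g_0$ are smooth functions of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:lip}, it suffices to exhibit a global solution in $\cO$. Consider the states where $w=(w_1,0,\dots,0)$ with $w_1>0$, where $\theta^1$ and $\theta_*$ are orthogonal to $\theta^i$ and $\varphi^i$ for all $i\ge2$, and where
\[
\langle\theta^i,\theta^j\rangle=R^2\one\{i=j\},\qquad\langle\theta^i,\varphi^j\rangle=m\one\{i=j\},\qquad i,j\ge2 .
\]
At such a state, rotating $z^\perp$ and $(\langle\varphi^i,X\rangle)_i$ by the same element of $O(q-1)$ preserves the law of the fast process. This operation fixes $\Pi_0\bar c$ and rotates $\Pi_1\bar c$. So $\Psi$ is tangent to this family of states.

\emph{The active neuron.} Put $x=\langle\theta^1,\theta_*\rangle$, $y=|\theta^1|^2-x^2$ and $\sigma^2=\EE e^2=w_1^2y+(1-w_1x)^2$. In both cases of the theorem, the first coordinate of $c_{0,j}$ is $\beta^je_{-j}(\sum_i\beta^{2i}e_{-i}^2)^{-1/2}$. So $a_0=\EE[\bar c_1e_0]/\sigma$ and $b_0=\EE\bar c_1^2$ are positive constants, and
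\[
\dot x=a_0\frac{1-w_1x}\sigma,\qquad \dot y=-2a_0\frac{w_1y}\sigma+c_\delta b_0,\qquad \dot w_1=\gamma\bigl(x-w_1(x^2+y)\bigr).
\]
The initial value is $(0,0,1)$. While $w_1,\sigma>0$, we have $0\le x\le a_0t$, $y\ge0$, and $c_\delta b_0-2a_0\sqrt y\le\dot y\le c_\delta b_0$. Thus on bounded intervals $w_1$ is bounded above and away from zero, and $y$ is bounded away from zero except near $t=0$. Since $\sigma\ge w_1\sqrt y$, the solution is global. The risk $\sigma^2/2$ is the same in the two cases.

\emph{The silent neurons.} In case (i), $\Pi_1\bar c=0$, so $R$ and $m$ are constant. In case (ii), $\Pi_1\bar c$ is unchanged when $e$ or $z^\perp$ is multiplied by a positive constant. Symmetry and Proposition~\ref{prop:sign} therefore give
\[
\EE[\Pi_1\bar c\,(z_0^\perp)^\top]=aR\,\Pi_1,\qquad \EE[\Pi_1\bar c\,\bar c^\top\Pi_1]=b\,\Pi_1,
\]
with $a,b>0$ depending only on $\beta$ and $q$. Also $\EE[\langle\varphi^i,X\rangle\mid e,z^\perp]=mz_i/R^2$. Hence
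\[
\frac d{dt}R^2=-2aR+c_\delta b,\qquad \dot m=-\frac aRm .
\]
Both $R-R_\infty$ and $m$ solve $\dot f=-af/R$, so $R-R_\infty=(1-R_\infty)m$. Separating variables gives the stated formula. Since $R\ge m$ and $R\ge\min\{1,R_\infty\}$, these states lie in $\cO$ for all $t$.
\end{proof}

\section{Compatible Filters and Heads}\label{sec:verify}

\begin{lemma}\label{lem:ns}
The function $h_d$ of Example~\ref{ex:ns} is an $\epsilon_d$-filter.
\end{lemma}

\begin{proof}
The map $\phi$ is an increasing concave bijection of $[0,1]$ with $\phi'(0)=3/2$. This gives the monotonicity properties and the upper bound in \eqref{eq:filter}. For $0<x\le1$,
\[
(1-x^2/3)^2(1+5x^2/4)=1+x^2(1-x^2)(21-5x^2)/36\ge1,
\]
which is equivalent to $\phi(x)^{-2}-1\le\frac49(x^{-2}-1)$. Iterating gives $h_d(x)^{-2}\le1+\epsilon_dx^{-2}$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Suppose that $\EE[\tilde e_0\tilde e_0^\top]\succ0$ at a state $u$. Then Assumption~\ref{as:nondeg} holds at $u$ if the head uses SGD and $\EE[\tilde g_0\tilde g_0^\top]\succ0$. It also holds if the head uses ADAM and the support of $\tilde g_0$ has nonempty interior.
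\end{lemma}

\begin{proof}
For $0\ne x\in\cS_K$ we have $\langle x,\tilde a_{0,j}\rangle=\omega_j\langle\pi(\tilde s_{0,j}),\tilde e_{-j}\rangle$, where $\pi$ is an $\RR^r$-valued polynomial of degree at most $K$. By the definition of $\cS_k$, its part of degree $k$ is nonzero whenever $\Pi_kx\ne0$. So it suffices to show that, almost surely, no nonzero polynomial of degree at most $K$ makes all these inner products vanish.

Put $S_n=-\tilde D_1-\dots-\tilde D_n$. Let $\mathcal P_n$ be the space of such polynomials with $\langle\pi(S_{i-1}),\tilde e_i\rangle=0$ for $1\le i\le n$. Condition on the data up to time $n$, and suppose that $0\ne\pi\in\mathcal P_n$. We claim that $\pi(S_{n'})\ne0$ with positive probability for some $n'\ge n$.

For SGD, the support of $\tilde g_0$ contains a basis, and $\pi$ cannot vanish at $S_n$ minus every nonnegative integer combination of this basis. For ADAM, each coordinate of $\tilde D_{n+1}$ is a nonconstant analytic function of the same coordinate of $\tilde g_{n+1}$. So the conditional support of $\tilde D_{n+1}$ has nonempty interior. This proves the claim in both cases.

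It follows that $\langle\pi(S_{n'}),\tilde e_{n'+1}\rangle\ne0$ with positive probability, and then the dimension of $\mathcal P_n$ drops. By induction, $\PP(\mathcal P_n=\{0\})>0$ for some $n$. This event is unaffected by translating all the positions $S_i$. By ergodicity it almost surely occurs on some block of negative times.
\end{proof}

\end{document}
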